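# The Cost of Feedback in Non-Bayesian Mapping: Sharp Limits of the Separation Principle

Claude

*Autonomous unpublished manuscript*

**Abstract—** In non-Bayesian mapping, reliable sensors make the map estimate converge under every non-anticipative policy. This paper studies how far that separation principle extends to rates. A map component with $D$ values is read $n$ times from known poses, each reading being correct with probability at least $1/2+\epsilon$, where $\epsilon\le1/4$. On routes fixed in advance, the minimax error in the probability of a given event has order $\min\{1,1/(\epsilon\sqrt n)\}$. Under feedback, the minimax error is determined, up to absolute constants, over all linear recursive mappers with preassigned scalar coefficients and degree $k$ in each sensor matrix, provided $D\ge132k$. For $k\le1/\epsilon$ it has order $\min\{1,\sqrt{D/(k\epsilon^3n)}\}$. Thus no such combination of step sizes, momentum, batching, averaging and extrapolation removes the loss. For long horizons, the open-loop order is recovered at degree about $(\ln D)/(8\epsilon)$. An explicit example, for every $D\ge3$, shows that a certainty-equivalence planner inflicts the full loss on projected stochastic approximation, for every Robbins–Monro step-size sequence.

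## I. INTRODUCTION

This paper concerns the effect of planning on the speed of mapping. In the formulation of [1], the environment is a stationary random process with independent components, whose probabilities are estimated by stochastic approximation. The main result there is that, with reliable sensors, the estimates converge under any non-anticipative policy. This suggests that the mapper can be designed without regard to the planner.

It is shown here that the conclusion fails for rates. When the pose depends on earlier readings, the sensor matrix becomes correlated with the estimation error. A policy can then turn zero-mean fluctuations in many quickly corrected directions into a bias in one slowly corrected direction. For the basic recursion, this multiplies the number of readings needed by order $D/\epsilon$.

The main result, Proposition 1, measures how much of this loss any linear redesign can recover. It covers mappers with unlimited memory and arbitrary preassigned scalar coefficients, restricted by their degree $k$ in each sensor matrix. For $D\ge132k$, matching upper and lower bounds are obtained in $n$, $D$, $\epsilon$ and $k$. Proposition 2 shows that feedback also slows both estimators of [1] when they are run with the planners of [1].

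The closest known phenomenon is the overestimation bias of Q-learning. Li et al. [2] proved that it costs a factor of the effective horizon for constant and rescaled linear step sizes. Zhang et al. [3] showed that nonsmooth stochastic approximation can have a bias of the order of the square root of the step size, and reduced it by extrapolation. These results concern particular recursions. The lower bound below holds for an entire class of algorithms, including such remedies.

Section II collects elementary facts and Section III formulates the problem. The results are stated in Section IV, discussed in Section V and proved in the Appendix.

## II. PRELIMINARIES

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Constants in $O(\cdot)$ may depend on everything except time. Let $\mathcal P\subset\mathbb R^D$ be the probability simplex, and let $\mathbf 1_j$ be the $j$th unit vector.

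*Polygons.* For even $L$, let $\Omega_L=-\Omega_L$ be the convex hull of the $L$th roots of unity. For $L\ge4$ it contains the disc of radius $\cos(\pi/L)$. In particular, $\Omega_{4k}$ contains the disc of radius $1-1/(2k)$. Moreover, for $L\ge4$,

$$|w|\le1-4|\arg w|/L\quad\Longrightarrow\quad w\in\Omega_L. \tag{1}$$

Indeed, let $\vartheta\le|\arg w|$ be the angle from $w$ to the nearest vertex. The boundary in that direction has radius $\cos(\pi/L)/\cos(\pi/L-\vartheta)\ge1/(1+\vartheta\tan(\pi/L))\ge1-4\vartheta/L$.

*Projection.* The Euclidean projection $\Pi$ onto $\mathcal P$ satisfies

$$\|\Pi x-\Pi x'\|_1\le\|x-x'\|_1\quad\text{if }\textstyle\sum_jx_j=\sum_jx'_j=1. \tag{2}$$

To see this, write $\Pi x=(x-\mu)_+$ and $\Pi x'=(x'-\mu')_+$, with scalar thresholds $\mu\ge\mu'$, say. Then $(\Pi x-\Pi x')_+\le(x-x')_+$ coordinatewise, and both differences have sum zero.

*Fourth moments.* Write $\|w\|_{L^q}=(E\|w\|_2^q)^{1/q}$. If $E[\xi\mid w]=0$, then

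$$\|w+\xi\|_{L^4}^2\le\|w\|_{L^4}^2+4\|\xi\|_{L^4}^2. \tag{3}$$

This follows from the expansion $E\|w+\xi\|_2^4\le E\|w\|_2^4+8E\|w\|_2^2\|\xi\|_2^2+3E\|\xi\|_2^4$ and the Cauchy–Schwarz inequality.

## III. MODELING AND PROBLEM FORMULATION

### A. Observation of the Environment

Components are mapped separately in [1], so one component suffices. At each time it takes a fresh value with unknown law $P\in\mathcal P$. The known pose determines a known column-stochastic sensor matrix $A_t$. The reading is encoded as a unit vector $b_t$, and

$$E[b_t\mid\mathcal F_{t-1}]=A_tP,$$

where $\mathcal F_t$ is the history. A *policy* makes $A_t$ measurable with respect to $\mathcal F_{t-1}$. It is *open-loop* if the sequence $(A_t)$ is deterministic.

**A 1.** Every diagonal entry of every sensor matrix is at least $a=1/2+\epsilon$, where $0<\epsilon\le1/4$.

This is the reliable sensor assumption of [1]. Equivalently,

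$$A_t=a(I-Z_t),\qquad Z_t=-\rho B_t,\qquad \rho=\frac{1-2\epsilon}{1+2\epsilon},$$

where $B_t$ is any column-stochastic matrix. Note that $\rho\ge1/3$ and $1-\rho=2\epsilon/a\in[2\epsilon,4\epsilon]$. The induced $\ell_1$ norm of $Z_t$ is $\rho$.

### B. The Mapping Algorithms

The two estimators of [1] are as follows, with bars denoting time averages.

**Estimator E1** (with step sizes $1/t$): $\quad P_t=\arg\min_{p\in\mathcal P}\|\bar A_tp-\bar b_t\|$.

**Estimator E2:** $\quad P_t=\Pi\{P_{t-1}+\gamma_t(b_t-A_tP_{t-1})\}$.

Here $P_0\in\mathcal P$, and the step sizes are deterministic with

$$\gamma_t\ge0,\qquad\textstyle\sum\gamma_t=\infty,\qquad\sum\gamma_t^2<\infty. \tag{4}$$

In [1], E2 is printed with an extra factor $1-\gamma_t$ on $P_{t-1}$. That factor gives the wrong equilibrium even for a perfect sensor, and is treated here as a misprint.

For a polynomial $g(z_1,\dots,z_n)$, define $g(Z)$ by replacing each monomial $z_1^{j_1}\cdots z_n^{j_n}$ with the time-ordered product $Z_n^{j_n}\cdots Z_1^{j_1}$. A *linear mapper of degree $k$* is an estimator

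$$\hat P=\sum_l g_l(Z)v_l+\frac1a\sum_{i=1}^n\phi_i(Z)b_i. \tag{5}$$

The first sum is finite, with fixed vectors $v_l$ and fixed real polynomials $g_l$. Each $\phi_i$ is a fixed real polynomial in $z_i,\dots,z_n$ such that $(1-z_i)\phi_i$ has degree at most $k$ in each variable. The coefficients may depend on $n,D,\epsilon,k$.

Estimator E2 without projection has degree one. So do its variants with momentum, anchoring, batching or averaging, and all linear combinations of parallel runs. More generally, consider any scheme that stores vectors, forms preassigned linear combinations of them and of the readings, and performs at most $k$ successive rounds of multiplication by the current sensor matrix. Such a scheme has degree at most $k+1$.

### C. Problem Formulation

The risk of an estimator is

$$\delta(\hat P)=\sup E\,|f^{T}(\hat P-P)|,$$

where the supremum is over $P\in\mathcal P$, policies satisfying A 1, and fixed $f\in\mathbb C^D$ with $\|f\|_\infty\le1$. Up to a factor of four, this is the worst expected error in the probability of one prescribed set of values.

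Let $R_k$ be the infimum of the risk over linear mappers of degree $k$. Let $R^{\rm open}$ be the infimum over *all* estimators when only open-loop policies are allowed. Separation holds at the level of rates when $R_k\asymp R^{\rm open}$.

Each policy constructed below uses finitely many matrices. It is therefore realized in the model of [1] by taking those matrices as poses and letting the control select the next pose.

## IV. MAPPING AND PLANNING: THE COST OF FEEDBACK

### A. Mapping/Estimation Problem

The upper bound uses E2 preconditioned by a truncated Neumann series. Put $\theta=1-\rho^k$ and $\lambda_t=1/(1+\theta(t-1))$.

**Estimator N$_k$:**

$$P_t=P_{t-1}+\frac{\lambda_t}{a}\sum_{j=0}^{k-1}Z_t^j\,(b_t-A_tP_{t-1}),\qquad P_0\in\mathcal P.$$

It has degree $k$ and uses $k$ matrix–vector products per reading. With projection, N$_1$ is E2 with step sizes

$$\gamma_t=1/(a+2\epsilon(t-1)). \tag{6}$$

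### B. Planning/Adaptive Control

The following example is used for the algorithms of [1]. Let $D\ge3$ and let $P$ be uniform. Poses and controls are sign vectors indexed by $j=3,\dots,D$, and control $u$ moves the robot to pose $u$.

At pose $s$ the sensor is correct with probability $a$. When it errs, it interchanges the values 1 and 2, and it reports a value $j\ge3$ as 2 if $s_j=1$ and as 1 if $s_j=-1$. If the next value of the component is $q'$, the cost of control $u$ is

$$\sum_{j\ge3}u_j\big(1/D-1\{q'=j\}\big).$$

The certainty-equivalence planners C1 and C2 of [1] minimize the discounted cost computed as if $P_t$ were the true law. Neither the cost nor the motion depends on the current state, so the averaged cost-to-go is the same at every pose. Both planners therefore choose

$$s_{t+1,j}=\operatorname{sgn}(P_t(j)-1/D), \tag{7}$$

with ties resolved as $+1$. For $D=3$ the example has just two poses.

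### C. Convergence Rate Analysis

A mapper (5) has residual polynomials

$$p_\ell(z_{\ell+1},\dots,z_n)=1-\sum_{i>\ell}(1-z_i)\phi_i,\qquad0\le\ell\le n.$$

Thus $p_n=1$, and setting $z_t=1$ in $p_{t-1}$ gives $p_t$. Given $z\in\mathbb C$ and $\zeta\in\mathbb C^n$, let $\partial_tg$ denote the divided difference, at the points $z$ and $\zeta_t$, of

$$u\mapsto g(z,\dots,z,u,\zeta_{t+1},\dots,\zeta_n).$$

It is the derivative if the two points coincide. The next lemma converts a risk bound into inequalities for the residual polynomials. Only its last assertion uses feedback.

**Lemma 1.** *Let a linear mapper of degree $k$ have risk $\delta$. Let $L\ge2$ be even, let $d\ge1$ be an integer with $4k+dL\le D$, and let $0<\tau<\rho$. Suppose $z\in(\rho-\tau)\Omega_L$ and $\zeta_1,\dots,\zeta_n\in\rho\Omega_{4k}$. Then*

$$|p_0(\zeta)|\le\delta,\qquad\tau\sum_t|\partial_tp_0|\le2\delta. \tag{8}$$

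*Further, if $m>0$ and the integers $0\le\ell_t<t$ satisfy $t-1-\ell_t\le m$, then*

$$\tau\min\{1,\sqrt{d/m}\}\sum_t|\partial_tp_{t-1}-\partial_tp_{\ell_t}|\le16\,|1-z|\,\delta. \tag{9}$$

**Proof.** See Appendix A.

**Proposition 1.** *Let A 1 hold, let $n,k\ge1$ and $D\ge132k$, and put $\kappa=\min\{k,1/\epsilon\}$. Then*

$$R^{\rm open}\asymp\min\Big\{1,\frac1{\epsilon\sqrt n}\Big\},$$

*and this order is attained in degree one, whereas*

$$R_k\asymp\min\Big\{1,\frac1{\epsilon\sqrt n}\Big\}+\rho^k\min\Big\{1,\sqrt{\frac{D}{\kappa\epsilon^3n}}\Big\}. \tag{10}$$

**Proof.** See Appendices B and C.

Two consequences follow under the same hypotheses. First, for $k\le1/\epsilon$ and $\delta$ below an absolute constant, the least number of readings that gives risk $\delta$ satisfies

$$nk\asymp\frac{D}{\epsilon^3\delta^2}.$$

Readings and degree can be traded against each other, but their product cannot be reduced. Under open-loop policies, order $1/(\epsilon^2\delta^2)$ readings suffice in degree one.

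Second, let $n\ge D/\epsilon^3$ and

$$k_*=\frac{\ln D}{2\ln(1/\rho)},$$

which is asymptotic to $(\ln D)/(8\epsilon)$ as $\epsilon\to0$. Then $R_k\asymp R^{\rm open}$ for $k\ge k_*$, while $R_k\gtrsim\rho^{-(k_*-k)}R^{\rm open}$ for $k<k_*$. This locates the degree at which separation is restored.

**Proposition 2.** *In the example of Section IV-B, with $D\ge3$ and $0<\epsilon\le1/4$, let*

$$V=\limsup_{t\to\infty}\;t\,E\|P_t-P\|_2^2 .$$

*(i) For E2 under C1 or C2, $V\gtrsim D/\epsilon^3$ for every initial estimate and every sequence (4).*

*(ii) For E2 with step sizes (6), $V\lesssim D/\epsilon^3$ under every policy, and $V\lesssim1/\epsilon^2$ under every open-loop policy.*

*(iii) For E1 with step sizes $1/t$, $V\asymp D/\epsilon^2$ under C1 or C2, and $V\lesssim1/\epsilon^2$ under every open-loop policy.*

**Proof.** See Appendices C and D.

## V. RELATIONSHIP TO PREVIOUS WORK

The mechanism of Proposition 2(i), in which noise is rectified at a tie between controls, is the one behind [2] and [3]. For contractions in Hilbert space, Shehu [4] showed that geometric batching attains the inverse square of the contraction gap. Proposition 1 shows that, for switched sensors in the stated range, every linear mapper of bounded degree needs the inverse cube.

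Adaptive data collection is known to cost a factor of the dimension in linear regression [5], [6], and Proposition 2(iii) is an analogue. The loss in (10), however, is computational. The average of $A_t^{-1}b_t$, which corresponds to $k=\infty$, attains the open-loop order under every policy. Lower bounds on matrix–vector products, such as [7], concern a fixed linear system, so they do not capture this interaction of noise and feedback.

The step sizes and auxiliary noise process in Appendix C follow Wainwright [8]. Appendix B uses weighted forms of the classical Bernstein–Walsh argument. The realization of polygon points as eigenvalues of circulant stochastic matrices is also classical.

The results have limits. Proposition 1 does not cover nonlinear mappers, matrix-valued gains, or schemes such as E1 that reuse old sensor matrices. Its hard sensors depend on the mapper, and the order of $R_k$ for $D<132k$ is not determined. Both constructions may use exponentially many poses in $D$. Proposition 2 is a statement about a true map at which the controls are tied.

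## APPENDIX

### A. Proof of Lemma 1

*The sensors.* Arrange $4k$ of the values in a cycle $\mathbb Z_{4k}$, called slow, and $dL$ others in $d$ copies of $\mathbb Z_L$, called fast. The matrices $B_t$ fix any remaining values. Let $f(j)=\exp(2\pi\mathrm ij/(4k))$ on the slow cycle. Let $\chi_\alpha(j)=\exp(2\pi\mathrm ij/L)$ on fast cycle $\alpha$. These vectors vanish elsewhere.

Given complex numbers $c_{t\alpha}$ with $|c_{t\alpha}|\le\tau/2$, define the columns of $B_t$ as follows.

- From a slow value, make a random shift along the slow cycle whose associated root of unity has mean $-\zeta_t/\rho\in\Omega_{4k}$.
- From value $j$ of fast cycle $\alpha$, with probability $1-\tau/\rho$, make a random shift along that cycle whose associated root of unity has mean $-z/(\rho-\tau)\in\Omega_L$. The same shift law is used for all $j$.
- With the remaining probability $\tau/\rho$, jump to the slow cycle, using a law under which $f$ has mean $-c_{t\alpha}\chi_\alpha(j)/\tau$. This is possible because $\Omega_{4k}$ contains the disc of radius $1/2$.

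Then

$$\chi_\alpha^TZ_t=z\chi_\alpha^T,\qquad f^TZ_t=\zeta_tf^T+\sum_\alpha c_{t\alpha}\chi_\alpha^T.$$

Multiplying out each monomial from the left gives, for every polynomial $g$,

$$f^Tg(Z)=g(\zeta)f^T+\sum_t(\partial_tg)\sum_\alpha c_{t\alpha}\chi_\alpha^T. \tag{11}$$

*Open-loop policies.* If the $c_{t\alpha}$ are deterministic, then $E\hat P-P=\sum_lg_l(Z)v_l-p_0(Z)P$. Hence $|f^Tp_0(Z)(P-P')|\le2\delta$ for all $P,P'\in\mathcal P$.

Point masses at opposite values of the slow cycle give the first inequality in (8). For the second, use opposite values of the first fast cycle, and choose $c_{t1}$ of modulus $\tau/2$ so that $c_{t1}\partial_tp_0\ge0$.

*Feedback.* Let $P$ be uniform on the fast values. Then $f^TP=\chi_\alpha^TP=0$, so $Ef^Tb_i=0$. Whatever the $c_{t\alpha}$ are, each fast value is read with conditional probability $\omega/(dL)$, where $\omega=a+(1-a)(1-\tau/\rho)\in[1/2,1]$. Put $X_{i\alpha}=\chi_\alpha^Tb_i$. The vectors $(X_{i\alpha})_\alpha$ are therefore independent over time, identically distributed and symmetric.

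Set $m_t=t-1-\ell_t$ and $S_{t\alpha}=\sum_{\ell_t<i<t}X_{i\alpha}$. Use the non-anticipative policy

$$c_{t\alpha}=\frac\tau2\,u_t\,\frac{\overline{S_{t\alpha}}}{|S_{t\alpha}|},$$

with $c_{t\alpha}=0$ when $S_{t\alpha}=0$. The $u_t$ are deterministic numbers of modulus one.

By symmetry, $Ec_{t\alpha}=0$. By exchangeability, $E[c_{t\alpha}X_{i\alpha}]=\tau u_tE|S_{t\alpha}|/(2m_t)$ for $\ell_t<i<t$. For other $i$ this expectation vanishes by independence. By (5) and (11), $Ef^T\hat P$ under this policy differs from its value under $c\equiv0$ by

$$\frac{\tau}{2a}\sum_{t:\,m_t>0}u_t\,\frac{d\,E|S_{t1}|}{m_t}\sum_{\ell_t<i<t}\partial_t\phi_i. \tag{12}$$

This difference has modulus at most $2\delta$. The inner sum equals $(\partial_tp_{t-1}-\partial_tp_{\ell_t})/(1-z)$.

With $\mu=\omega m_t/d$, one has $E|S_{t1}|^2=\mu$ and $E|S_{t1}|^4\le\mu+3\mu^2$. Hölder's inequality gives $E|S_{t1}|\ge\mu/\sqrt{1+3\mu}$, and thus

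$$d\,E|S_{t1}|/m_t\ge\tfrac14\min\{1,\sqrt{d/m}\}.$$

Choosing the $u_t$ to make every term of (12) nonnegative proves (9). ∎

### B. Lower Bounds in Proposition 1

*Step 1: the statistical term.* Use a fixed sensor that interchanges values 1 and 2 with probability $1-a$, and the two maps $(1/2\pm h,1/2\mp h,0,\dots,0)$, with $h\le1/4$. The readings are Bernoulli variables with parameters $1/2\pm2\epsilon h$. The Kullback–Leibler divergence between the two samples is $\lesssim n\epsilon^2h^2$. Take $h$ to be a small constant times $\min\{1,1/(\epsilon\sqrt n)\}$. Pinsker's inequality and the two-point testing bound give $R_k\ge R^{\rm open}\gtrsim h$.

For the other term, fix a mapper of degree $k$ with risk $\delta$. It may be assumed that $\delta\le1/2$. Put

$$r=\rho\Big(1-\frac1{2k}\Big).$$

The disc of radius $r$ lies in $\rho\Omega_{4k}$, and

$$r\ge\tfrac16,\qquad r^k\ge\tfrac12\rho^k,\qquad1-r\ge\tfrac1{2k},\qquad1-r^2\le8\epsilon+\tfrac1k. \tag{13}$$

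*Step 2: small degree.* Suppose $k\epsilon\le2^{-13}$. It will be shown that

$$\delta\gtrsim\min\{1,\sqrt{D/(k\epsilon^3n)}\}. \tag{14}$$

Let $M$ be the maximum of $|p_\ell|$ over all $\ell$ and all arguments in $\rho\Omega_{4k}$. Since $p_n=1$, $M\ge1$. Let the maximum be attained by $p_N$ at $(\zeta_{N+1},\dots,\zeta_n)$. By (8), $N\ge1$. Set $\zeta_t=\rho$ for $t\le N$, and define

$$\psi(u)=\sum_{t\le N}p_{t-1}(u,\zeta_{t+1},\dots,\zeta_n),\qquad q(u)=\frac{\psi(u)-\psi(\rho)}{u-\rho}.$$

The polynomial $q$ has degree at most $k-1$. Telescoping gives $\psi(1)-\psi(\rho)=p_N(\zeta)-p_0(\zeta)$, which has modulus at least $M/2$. Hence $|q(1)|\ge M/(8\epsilon)$.

The function $q(u)/(u^{k-3}(u-r^2)^2)$ is analytic on $|u|\ge r$, including at infinity. On $|u|=r$ one has $|u-r^2|=r|1-u|$. By the maximum principle, there is a point $z$ with $|z|=r$ and

$$|q(z)|\ge r^{k-1}|q(1)|\,\frac{|1-z|^2}{(1-r^2)^2}.$$

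Put $J=k|1-z|\in[1/2,2k]$. By (13), $r^{k-1}\ge1/4$ and $1-r^2\le2/k$. Also $1-\rho\le4\epsilon\le J/(2k)$. Therefore

$$\Big|\sum_{t\le N}\partial_tp_{t-1}\Big|=|q(z)|\ge\frac{MJ^2}{128\epsilon},\qquad|z-\rho|\ge\frac J{2k}. \tag{15}$$

Next, $z$ is realized as a fast eigenvalue. Take

$$\tau=\frac{\rho}{4k},\qquad L=2\lceil32J\rceil\le128k,\qquad d=\Big\lfloor\frac{D-4k}L\Big\rfloor.$$

Since $D\ge132k$, one has $d\ge1$ and $d\gtrsim D/J$. The inequality $|1-z|\ge2\sqrt r\sin(|\arg z|/2)$ gives $|\arg z|\le4J/k$. Hence

$$\frac{|z|}{\rho-\tau}\le1-\frac1{4k}\le1-\frac{4|\arg z|}L,$$

and (1) gives $z\in(\rho-\tau)\Omega_L$.

Let $K=\lfloor2^{-13}/(k\epsilon)\rfloor\ge1$. Divide $\{1,\dots,N\}$ into at most $K$ consecutive blocks of length at most $\lceil N/K\rceil$. For $t$ in a block $(\ell,\ell']$, put $\ell_t=\ell$. For $t>N$, put $\ell_t=t-1$. Then (9) applies with $m=n/K$.

Over one block, the sum of $(z-\rho)\partial_tp_\ell$ telescopes to

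$$p_\ell(z,\dots,z,\zeta_{\ell'+1},\dots,\zeta_n)-p_\ell(\zeta_{\ell+1},\dots,\zeta_n),$$

which has modulus at most $2M$. Using $J\ge1/2$,

$$\Big|\sum_{t\le N}\partial_tp_{\ell_t}\Big|\le\frac{4MKk}J\le\frac{MJ^2}{256\epsilon}.$$

Together with (15), this shows that the sum in (9) is at least $J^2/(256\epsilon)$. Thus

$$\delta\gtrsim\frac J\epsilon\min\{1,\sqrt{dK/n}\}\gtrsim\min\Big\{\frac J\epsilon,\sqrt{\frac{JD}{k\epsilon^3n}}\Big\},$$

which proves (14).

*Step 3: large degree.* It will be shown that, for every $k$,

$$\delta\gtrsim\rho^k\min\{1,\kappa\sqrt{D/n}\}. \tag{16}$$

If $k\epsilon>2^{-13}$, then $\kappa^2\gtrsim1/(\kappa\epsilon^3)$. So (14), (16) and Step 1 together give the lower bound in (10).

Take $L=2$, $d=\lfloor(D-4k)/2\rfloor$, $z=r^2$ and $\tau=\rho-z$. By (13), $\tau\ge r(1-r)\ge(1-z)/12$ and $1-z\le9/\kappa$. Apply (8), and apply (9) with $\ell_t=0$ and $m=n$. With $\nu=\min\{1,\sqrt{d/n}\}$, every admissible $\zeta$ satisfies

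$$\sum_t|\partial_tp_{t-1}|\le\frac{24\delta}{1-z}+\frac{192\delta}\nu. \tag{17}$$

Now average over independent $\zeta_t$ drawn from the Poisson measure of the circle $|u|=r$ at the interior point $z$. Under this measure, $Eg(\zeta_t)=g(z)$ for every polynomial $g$.

The quantity $\partial_tp_{t-1}$ is a polynomial in $\zeta_t,\dots,\zeta_n$. Let $G_t(\zeta_t)$ be its value when $\zeta_{t+1}=\dots=\zeta_n=z$. This is its conditional mean given $\zeta_t$, so $E|\partial_tp_{t-1}|\ge E|G_t(\zeta_t)|$.

Since $\deg G_t\le k-1$, the function $G_t^*(u)=u^{k-1}\overline{G_t(r^2/\bar u)}$ is a polynomial. On the circle, $|G_t^*|=r^{k-1}|G_t|$, while $|G_t^*(z)|=r^{2k-2}|G_t(1)|$. From $|G_t^*(z)|\le E|G_t^*(\zeta_t)|$ it follows that

$$E|G_t(\zeta_t)|\ge r^{k-1}|G_t(1)|.$$

Finally, $(1-z)G_t(1)=p_t(z,\dots,z)-p_{t-1}(z,\dots,z)$. These differences sum to $1-p_0(z,\dots,z)$, whose modulus is at least $1/2$ by (8). The left side of (17) therefore has mean at least $\rho^k/(4(1-z))$. Hence $\delta\gtrsim\rho^k\min\{1,\nu/(1-z)\}$, which proves (16). ∎

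### C. Upper Bounds in Propositions 1 and 2(ii)

Let $y_t=a^{-1}\sum_{j<k}Z_t^jb_t$ and $H=\theta/(2\epsilon)\ge1$. Then $\|y_t\|_1\le H$ and $E[y_t\mid\mathcal F_{t-1}]=(I-Z_t^k)P$. The martingale difference $\xi_t=y_t-(I-Z_t^k)P$ has coordinate sum zero and $\|\xi_t\|_1\le2H$.

A constant estimator in $\mathcal P$ has risk at most 2. The average of the $y_t$ has degree $k$ and risk $\lesssim\rho^k+1/(\epsilon\sqrt n)$. Since $\theta\asymp\kappa\epsilon$, the upper bound in (10) follows once it is shown that

$$\delta(\mathrm N_k)\lesssim\frac1{\epsilon\sqrt n}+\rho^k\sqrt{\frac D{\theta\epsilon^2n}}. \tag{18}$$

Let $T$ be either the identity or $\Pi$, applied after every step of N$_k$. The error $e_t=P_t-P$ and an auxiliary process $w_t$, started at $w_0=e_0$, satisfy

$$e_t=T\big(P+(1-\lambda_t)e_{t-1}+\lambda_tZ_t^ke_{t-1}+\lambda_t\xi_t\big)-P,$$

$$w_t=T\big(P+(1-\lambda_t)w_{t-1}+\lambda_t\xi_t\big)-P.$$

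Note that $\lambda_1=1$ and $\lambda_t\le1/(\theta t)$. For $t\ge2$, one has $(1-\lambda_t)\lambda_{t-1}\le\lambda_t$ and $1-\theta\lambda_t=\lambda_t/\lambda_{t-1}$.

Induction with (3) gives $\|w_t\|_{L^4}^2\le16H^2\lambda_t$ for $t\ge1$. When $T$ is the identity, the same induction on second moments gives $E|f^Tw_n|^2\le4H^2\lambda_n\le1/(\epsilon^2n)$.

By (2), the quantity $\Delta_t=\|e_t-w_t\|_1$ obeys

$$\Delta_t\le(1-\theta\lambda_t)\Delta_{t-1}+\lambda_t\rho^k\|w_{t-1}\|_1.$$

Hence $\Delta_n\le\rho^k\lambda_n\sum_{t<n}\|w_t\|_1$. Since $\|w_t\|_1\le\sqrt D\|w_t\|_2$, Minkowski's inequality gives

$$\|\Delta_n\|_{L^4}\lesssim\rho^k\sqrt{D/(\theta\epsilon^2n)}.$$

This proves (18). For $k=1$ and either choice of $T$, it also gives, under every policy,

$$\|e_n\|_{L^4}\lesssim\sqrt{D/(\epsilon^3n)}. \tag{19}$$

Now let $k=1$ and let the policy be open-loop. Let $\sigma_t$ be the correction made by $T$ at time $t$. The product of the matrices $(1-\lambda_t)I+\lambda_tZ_t$ over $i<t\le n$ is deterministic and has $\ell_1$ norm at most $\lambda_n/\lambda_i$. The propagated noise terms are therefore orthogonal, and

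$$\|e_n\|_{L^2}\le\lambda_n\Big(2+2H\sqrt n+\sqrt D\sum_{i\le n}\|\sigma_i\|_{L^2}/\lambda_i\Big).$$

Without projection, this is $\lesssim1/(\epsilon\sqrt n)$, which completes Proposition 1.

With projection and uniform $P$, one has $\|\sigma_i\|_2=O(\lambda_i)$. For large $i$, a nonzero correction requires $\|e_{i-1}\|_2>1/(2D)$, which has probability $O(i^{-2})$ by (19). The last sum is thus $O(\log n)$. Together with (19), this proves Proposition 2(ii). ∎

### D. Proof of Proposition 2(i) and (iii)

In this part let $\xi_t=b_t-A_tP$, $e_t=P_t-P$ and $v=\mathbf 1_1-\mathbf 1_2$. The sensors of the example satisfy

$$A_tv=2\epsilon v,\qquad v^TA_t=2\epsilon v^T-(1-a)\sum_{j\ge3}s_{t,j}\mathbf 1_j^T,\qquad\mathbf 1_j^TA_t=a\mathbf 1_j^T\quad(j\ge3). \tag{20}$$

For $j\ge3$, $\xi_t(j)$ is a centered Bernoulli$(a/D)$ variable independent of $\mathcal F_{t-1}$.

*Proof of (i).* Assume $V<\infty$, and write

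$$e_t=(I-\gamma_tA_t)e_{t-1}+\gamma_t\xi_t+\sigma_t.$$

Both $\|\sigma_t\|_2$ and $\|e_t-e_{t-1}\|_2$ are at most $2\gamma_t$. Also $\sigma_t=0$ whenever $\gamma_t$ and $\|e_{t-1}\|_\infty$ are at most $1/(2D)$. Chebyshev's inequality gives

$$E\|\sigma_t\|_2=O(\gamma_t/t). \tag{21}$$

Let $t_l$ be the first time at which $\gamma_1+\dots+\gamma_t\ge l$. Call $(t_{l-1},t_l]$ epoch $l$. Its length $m_l$ tends to infinity, and the sum of its step sizes tends to one. Put $h=\lceil1/\epsilon\rceil$.

*Step 1: $t_{l+h}\le\exp(6)\,t_l$ for infinitely many $l$.* Suppose not. Since $\epsilon h\le5/4$, it follows that

$$1/t_l=O(\exp(-4.8\,\epsilon l)). \tag{22}$$

Then $\sum\gamma_t/t<\infty$, so $\sum\gamma_t\|e_{t-1}\|_2^2<\infty$ almost surely. This forces $e_t\to0$ almost surely. Indeed, $\liminf\|e_t\|_2=0$ by (4), and each late upcrossing of a fixed positive interval adds at least a fixed positive amount to the series.

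The reading 1 always has probability at least $1/D$. Hence there is a time $t_*$ with $\gamma_{t_*}>0$ and $\sup_{t\ge t_*}\gamma_t\le1/(4D)$ such that the event

$$\mathcal E=\{b_{t_*}=\mathbf 1_1,\ \ \|e_t\|_\infty\le1/(4D)\text{ for all }t\ge t_*-1\}$$

has positive probability.

In a reading sequence from $\mathcal E$, change the reading at time $t_*$ from 1 to 2. By (7), (20) and induction, the poses are unchanged and no projection occurs from $t_*$ on. The new error is $e_t-\beta_tv$, where

$$\beta_t=\gamma_{t_*}\prod_{t_*<i\le t}(1-2\epsilon\gamma_i).$$

The change is injective on sequences of length $t$, and multiplies their probabilities by at least $1/D$. One of the two errors has squared norm at least $\beta_t^2/2$. Therefore

$$E\|e_t\|_2^2\ge\Pr(\mathcal E)\,\beta_t^2/(2D).$$

By (4), $\beta_{t_l}^{-2}=O(\exp(4\epsilon l))$. Since $V<\infty$, this gives $t_l=O(\exp(4\epsilon l))$, contradicting (22).

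*Step 2: accumulation of bias.* Take a large $l$ supplied by Step 1, and consider the window $(t_l,t_{l+h}]$. By (21), the projection corrections in the window have total expected size $O(1/t_l)$.

Fix $j\ge3$, an epoch $i$ with $l<i<l+h$, and $t\in[t_i,t_{i+1}]$. Let $S$ be the sum of the noises $\xi_\cdot(j)$ over epoch $i$, and let $W=\operatorname{sgn}S-E\operatorname{sgn}S$. By (20),

$$e_t(j)=(1-a\gamma_t)e_{t-1}(j)+\gamma_t\xi_t(j)+\sigma_t(j).$$

Unroll this recursion from time $t_{i-1}$. The noises of epoch $i$ receive total weight $\gtrsim1$, and each has covariance $E|S|/m_i$ with $W$. The starting value and the later noises are uncorrelated with $W$. For large $l$, the central limit theorem gives $E|S|\gtrsim\sqrt{m_i/D}$. Since $|W|\le2$ and $1/t_l=o(m_i^{-1/2})$,

$$E|e_t(j)|\gtrsim(Dm_i)^{-1/2}. \tag{23}$$

By (7) and (20), the mean $x_t=Ev^Te_t$ satisfies

$$x_t-x_{t-1}+2\epsilon\gamma_tx_{t-1}=(1-a)\gamma_t\sum_{j\ge3}E|e_{t-1}(j)|+O(\gamma_t/t).$$

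Sum this over the window. There $|x_t|\le\sqrt{2(V+o(1))/t_l}$ and $2\epsilon\sum\gamma_t\le3$. Use (23), then convexity with $\sum m_i\le\exp(6)\,t_l$, to obtain

$$\sqrt{\frac{V+o(1)}{t_l}}\;\gtrsim\;\sqrt D\sum_{i=l+1}^{l+h-1}m_i^{-1/2}\;\gtrsim\;\sqrt{\frac{D(h-1)^3}{t_l}}.$$

Letting $l\to\infty$ along the subsequence gives $V\gtrsim D/\epsilon^3$.

*Proof of (iii).* The matrix $\bar A_t$ satisfies A 1, so its inverse has $\ell_1$ norm at most $1/(2\epsilon)$. The vector $\tilde e_t=\bar A_t^{-1}\bar\xi_t$ is bounded and has coordinate sum zero. By Azuma's inequality, $P+\tilde e_t\in\mathcal P$ outside an event whose probability is exponentially small in $t$. When $P+\tilde e_t\in\mathcal P$, one has $e_t=\tilde e_t$. Thus $V$ may be computed from $\tilde e_t$.

Under every policy, $E\|\tilde e_t\|_1^2\le D\,E\|\bar\xi_t\|_2^2/(4\epsilon^2)\le D/(4\epsilon^2t)$. Under an open-loop policy, the terms $\bar A_t^{-1}\xi_i$ are orthogonal and have norm at most $1/\epsilon$, so $V\le1/\epsilon^2$.

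Under (7), the identities (20) give $a\tilde e_t(j)=\bar\xi_t(j)$ for $j\ge3$, and

$$2\epsilon\,Ev^T\tilde e_t=\frac{1-a}{at}\sum_{j\ge3}\sum_{i=0}^{t-1}E[s_{i+1,j}\,\bar\xi_t(j)]=\frac{1-a}{at}\sum_{j\ge3}\sum_{i=1}^{t-1}\frac it\,E[s_{i+1,j}\,\bar\xi_i(j)].$$

Outside an event whose probability is exponentially small in $i$, $s_{i+1,j}\bar\xi_i(j)=|\bar\xi_i(j)|$. The last expectation is therefore $\gtrsim(Di)^{-1/2}$ for large $i$. It follows that $Ev^T\tilde e_t\gtrsim\sqrt{D/t}/\epsilon$ for large $t$, and so $V\gtrsim D/\epsilon^2$. ∎
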